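# On What Perturbation Reveals about Black-box Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation-based explainers try to infer how a Temporal Graph Neural Network (TGNN) computes from its responses alone. Vu and Thai (2022) built three pairs of models on which such explainers fail. Are these failures accidents of the construction, and are there others? We give a complete answer for small feature perturbations of networks whose component functions are generic analytic functions, on any graph and at any depth, width and horizon. To each architecture we attach an efficiently computable normal form, its *core*. We prove that two architectures can be distinguished if and only if their cores are not isomorphic, and we determine which hidden signals of the core can be recovered. For TGNNs we deduce that (i) if the hidden width is less than half the feature dimension, one scalar output determines every edge, memory node and memory state contributing to it, (ii) at any width, if all nodes keep memory, it determines the contributing edges after an initial period, and (iii) if the width is at least the total input dimension, it determines nothing about the structure except the set of contributing inputs.

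## 1 Introduction

Black-box explainers of graph neural networks perturb the input, observe the responses, and report a subgraph or a graphical model (Ying et al. 2019; Vu and Thai 2020). The report is often read as a description of the computation: these edges carried the messages, and that node remembered the past.

Vu and Thai (2022) asked which internal information perturbation is unable to reveal. They constructed TGNNs on three or four nodes that respond identically but pass messages differently. Such examples rule out an explainer that is always right. They leave open whether an explainer can be right about almost every model, and they do not list the possible ambiguities.

We settle both points for feature perturbation. We fix no activation function or parametric family. The message, update and readout functions are unknown analytic functions, and the architecture is unknown too. Our results are as follows.

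- **Classification (Theorem 1).** For generic models, all ambiguity comes from linear changes of hidden coordinates and two moves. A gate may be given signals that it could compute itself, and unused gates may be deleted. These moves lead to a normal form, the core, which is exactly the structural information that perturbation reveals.
- **Hidden signals (Theorem 2).** The information in a set of signals of the core is recoverable if and only if the symmetries of the core preserve it. Moreover, any analytic network that imitates a generic one, even an adversarial network, must bring together the information used by each contributing gate.
- **Paths and memory (Theorem 3).** Node-perturbation identifies the paths and the memory of almost every narrow TGNN. For almost every sufficiently wide TGNN, it identifies only the contributing inputs.
- **Finite tests (Theorem 4).** Finitely many derivatives of the response decide among finitely many candidate cores. This holds for almost all weights when the components are sufficiently wide perceptrons with a non-polynomial analytic activation.

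Sects. 2 and 3 contain related works and preliminaries, and Sect. 4 defines the core. Sects. 5 and 6 prove the two directions of the classification. Sect. 7 applies it to TGNNs, and Sect. 8 discusses its scope.

## 2 Related Works

Our starting point is Vu and Thai (2022), from whom we take the terms *interpretable domain*, *Transparent Model* and *Unidentifiable Proof*.

Most positive identifiability results concern the weights of networks with a fixed nonlinearity. Examples are tanh networks (Fefferman 1994; Vlačić and Bölcskei 2021), ReLU networks (Grillo and Montúfar 2026), transformers (Konda 2026), and dynamic networks with known topology (Vanelli and Hendrickx 2024).

Less is known when the component functions are unrestricted. Farhoodi et al. (2019) characterize the functions computed on binary trees with distinct inputs. Beloshapka (2018) and Filom, Kording and Farhoodi (2020) study the differential equations imposed by a given composition scheme. Fronzi (2026) identifies Kolmogorov–Arnold networks with one hidden layer. Vizuete and Hendrickx (2025) identify generic node functions when every node is measured. To our knowledge, no earlier work decides when two general architectures have the same generic responses.

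| Work | Component functions | Structure | Result |
|---|---|---|---|
| Vu and Thai 2022 | hand-built | three pairs | ambiguity |
| Vlačić and Bölcskei 2021 | tanh of affine maps | acyclic | identification |
| Farhoodi et al. 2019 | bivariate | trees | characterization |
| Fronzi 2026 | univariate | one hidden layer | identification |
| This work | generic, multivariate | arbitrary | classification |

*Table 1: Scope of the closest results.*

Several tools are borrowed. Studying compositions through algebraic relations among derivatives goes back to Hilbert and to Ostrowski (1920). Lemma 4 is a standard argument about characteristic varieties (Hotta, Takeuchi and Tanisaki 2008), which we prove for completeness. Our closure operator is a subspace version of those of Mason (1972) and Hrushovski (1993). The core plays the role that the Markov equivalence class plays for Bayesian networks (Verma and Pearl 1990).

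## 3 Preliminaries

**Notation.** Fix a countable field $k\subset\mathbb R$, such as the real algebraic numbers. We move the input being explained to $x=0$ and subtract from every signal its value there. Let $K$ be the fraction field of $\mathbb C[[x_1,\dots,x_n]]$, and write $U_K=U\otimes_k K$.

A *transversal* of a family of $k$-subspaces is a choice of one vector from each. Minors are polynomials over the infinite field $k$. Hence a transversal independent modulo a given $k$-subspace exists over $k$ if and only if one exists over $K$. In that case every transversal with algebraically independent coordinates is one.

**Networks.** A *network* has inputs $x_1,\dots,x_n$ and finitely many scalar *gates* $z_e=\varphi_e(p_e)$, with $\varphi_e$ real analytic near the point where it is evaluated. The arguments $p_e$ are $k$-linear combinations of inputs and earlier gates. The outputs $y_1,\dots,y_m$ are $k$-linear combinations of inputs and gates. The *architecture* is this data without the functions $\varphi_e$. Sums, means, concatenations and residual connections are all covered, and a vector-valued function counts as several gates.

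We discard constant gates and constant or linearly dependent arguments. Thus each $p_e$ is a nonempty independent list. In suitable linear coordinates this only discards Taylor coefficients.

A network is *generic* if the Taylor coefficients of positive order of all its gates, taken at their evaluation points, are algebraically independent over $k$. Gates may share a function. The architecture is *separated* at the given input if values can be assigned to the gate outputs so that gates sharing a function receive different (uncentered) arguments.

**Temporal Graph Neural Networks.** Our explicit results concern the following TGNNs, with times $1\le t\le T$ and layers $1\le l\le L$:

$$
\begin{aligned}
s_i^{t,0}&=(X_i^t,\ \mu_i^tH_i^{t-1}), &
a_i^{t,l}&=\sum_{j\in N_i^t}\mathrm{MSG}_l(s_j^{t,l-1}),\\
s_i^{t,l}&=\mathrm{UPD}_l(s_i^{t,l-1},a_i^{t,l}), &
H_i^t&=s_i^{t,L},\qquad y=\mathrm{READOUT}(H_o^T).
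\end{aligned}\tag{1}
$$

Features lie in $\mathbb R^F$, messages and updated states lie in $\mathbb R^d$, and $y$ is a scalar read at a node $o$. The set $N_i^t\not\ni i$ lists the nodes to which $i$ actually listens. The bit $\mu_i^t$ says whether $i$ keeps its memory, with $\mu_i^1=0$. Both are unknown. If the feature vectors $X_i^t$ are pairwise distinct, then (1) is separated: assign distinct values to all states.

**The Class of Explainers.** An explainer receives the exact *response* $\Phi:x\mapsto y$ on an arbitrarily small neighborhood of $0$. For (1), this is Node-perturbation.

**Derivations.** A *derivation* $\delta$ is a $k$-linear map $\mathbb C\to\mathbb C$ obeying the product rule. It acts on power series coefficientwise and commutes with each $\partial_i$. When $u(0)=0$,

$$\delta(g\circ u)=(\delta g)\circ u+\sum_j(\partial_jg\circ u)\,\delta u_j.\tag{2}$$

We use two standard facts. A family of numbers is algebraically independent over $k$ if and only if derivations take arbitrary values on it. A derivation that vanishes on a field vanishes on its algebraic closure.

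## 4 The Core of a Neural Network

### 4.1 The Interpretable Domain

It is convenient to forget which signal at a gate is its output. A *wiring* $\Gamma$ consists of a finite-dimensional $k$-space $V$ of *signals*, independent signals $x_1,\dots,x_n$, signals $y_1,\dots,y_m$, and a finite family of subspaces $(S_e)_{e\in E}$, the *scopes* of its gates.

Take a transversal $(r_e)$ whose coordinates are independent indeterminates. The *closure* of a subspace $U\subseteq V$ is
$$\overline U=V\cap\big(U+\operatorname{span}\{r_e\}\big),$$
with spans taken over the field of these indeterminates. We require:

- **(W1)** The scopes have a transversal that is a basis of $V/\langle x\rangle$.
- **(W2)** $\overline 0=0$.

An *isomorphism* of wirings is a linear bijection that preserves each $x_i$ and $y_j$ and carries scopes to scopes, with multiplicities.

For each $e$, choose a convergent real power series $f_e$ without constant term, whose variables are a basis of $S_e$. Suppose all the coefficients are algebraically independent over $k$. By (W1) and the implicit function theorem, there is a unique linear map $h$ from $V$ to power series without constant term such that
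$$h(x_i)=x_i,\qquad f_e(h)=0\quad(e\in E).$$
We call $h$ a *generic model* of $\Gamma$. Its response is $\Phi=h(y)$.

The *view* of $U$ is $W_U=\operatorname{span}_K\{\nabla h(\ell):\ell\in U\}\subseteq K^n$. For a subspace $W\subseteq K^n$, put
$$\mathcal O(W)=\{g\in\mathbb C[[x]]:\nabla g\in W\}.$$
Write $W_e=W_{S_e}$ and $\mathcal O_e=\mathcal O(W_e)$. From now on, $r_e\in(S_e)_K$ denotes the differential of $f_e$ evaluated along $h$.

**Lemma 1.** *Let $h$ be a generic model and $U\subseteq V$ a subspace.*

1. *The $r_e$ form a basis of the kernel of $\nabla h:V_K\to K^n$, and $\overline U=\{\ell\in V:\nabla h(\ell)\in W_U\}$.*
2. *There are $t_1,\dots,t_r\in h(U)$, forming part of a coordinate system at $0$, whose gradients are a basis of $W_U$. Hence $\mathcal O(W_U)=\mathbb C[[t_1,\dots,t_r]]$.*
3. *If $\sum_e\lambda_er_e\in U_K$, then $\lambda_e=0$ unless $S_e\subseteq\overline U$.*

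(Proof in Appx. A.)

So $\overline U$ consists of the signals computable from $U$. Two sets of signals have the same view exactly when they are locally functions of each other. Condition (W2) says that $h$ is injective, and it implies $W_e\ne0$.

For an architecture, let $V$ have basis $(x_i,z_e)$ and let $S_e=\langle p_e,z_e\rangle$.

**Lemma 2.** *This is a wiring, and its generic models are exactly the signal maps of the generic networks of the architecture. Suppose the architecture is separated, and its functions are almost surely entire power series whose coefficients are independent and have densities. Then the network is almost surely generic.* (Proof in Appx. B.)

### 4.2 The Transparent Model

Let $B\subseteq E$ be nonempty. A gate $e\notin B$ is *above* $B$ if $S_e\supseteq S_b$ for all $b\in B$. Let $Y(B)$ be the span of $x$, $y$ and the scopes of the gates that are neither in $B$ nor above it. Call $B$ *removable* if $(S_b)_{b\in B}$ has a transversal independent modulo $Y(B)$.

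To *remove* $B$, choose a complement $Y\supseteq Y(B)$ to the span of this transversal. Then delete $B$, and intersect $V$ and the other scopes with $Y$.

A wiring is a **core** if all its scopes are closed and it has no removable set. We obtain a core of $\Gamma$ by replacing each scope with its closure and then removing sets for as long as possible. This will be our Transparent Model.

For example, the core of $\chi(\alpha(x_1,x_2),\beta(x_1,x_2),x_3)$ is a single gate on three inputs, since $\chi$ can recover $x_1$ and $x_2$. In contrast, $\chi(\alpha(x_1,x_2),\beta(x_2,x_3))$ is already a core.

## 5 Unidentifiable Proof for Equal Cores

**The Moves.** Consider two operations on wirings.

- *Substitution.* Let $e\notin B$ and $P\subseteq Q$. Suppose the scopes of $B$ lie in $Q$ and have a transversal that is a basis of $Q/P$. Change $S_e$ from $P$ to $Q$, or from $Q$ to $P$.
- *Deletion.* Suppose $Y$ contains $x$, $y$ and all scopes outside $B$, and the scopes of $B$ have a transversal that is a basis of $V/Y$. Delete $B$ and replace $V$ with $Y$.

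**Lemma 3.** *Both moves take wirings to wirings. Substitution changes neither the generic models nor their views. The generic models after a deletion are exactly the restrictions of those before it. Passing to a core is a sequence of moves, and it can be done with polynomially many arithmetic operations in $k$.* (Proof in Appx. C.)

**Unidentifiable Proof.** By Lemma 3, if two wirings have isomorphic cores, every generic model of one has a generic twin in the other. The first and third constructions of Vu and Thai follow this pattern. Each combines two inputs at one place and otherwise only relays them, so their generic versions reduce to a single gate.

## 6 Identifiable Proof for Node-perturbation

We now show that there is no other ambiguity. We first recover the views of the core from $\Phi$, and then recover the core from its views.

**The Variations.** For $\xi\in\prod_e\mathcal O_e$, let $\eta_\xi:V_K\to K$ be the linear form with $\eta_\xi(x_i)=0$ and $\eta_\xi(r_e)=\xi_e$. Write
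$$\eta_\xi(\ell)=\sum_e a_e(\ell)\,\xi_e .$$
Let $\delta h$ be the $K$-linear extension of $\ell\mapsto\delta(h(\ell))$. Equation (2) gives $\delta h(r_e)=-(\delta f_e)(h)$, and the series $\delta f_e$ can be prescribed freely. Therefore

$$\{\delta h:\delta\text{ a derivation}\}=\{\eta_\xi:\xi(0)=0\}.\tag{3}$$

This is the reason that black-box access suffices. The series $\delta\Phi$ are defined from the response alone, yet by (3) they are precisely the first-order effects of modifying the hidden gates.

**The Visible Views.** Let $\mathcal D$ be the ring of linear differential operators with coefficients in $K$. For $P\neq0$, its *symbol* $\sigma(P)$ is its top-order part, read as a polynomial on $K^n$. Symbols are multiplicative.

**Lemma 4.** *Let $Z_1,\dots,Z_s\subseteq K^n$ be subspaces, and let $W\ne0$ be a view of a generic model.*

1. *If $\omega\notin\bigcup_jZ_j$ and $A_1,\dots,A_s\in\mathcal D$, there is $P$ with $\sigma(P)(\omega)\ne0$ such that each $PA_j$ annihilates $\mathcal O(Z_j)$.*
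2. *Suppose $A$ does not annihilate $\mathcal O(W)$, and $PA$ annihilates its elements vanishing at $0$, where $P\ne0$. Then $\sigma(P)$ vanishes on $W$.*
3. *Fix $\lambda,c_1,\dots,c_s\in K$ with $\lambda\neq0$. If $\lambda\xi\in\sum_jc_j\mathcal O(Z_j)$ for all $\xi\in\mathcal O(W)$ vanishing at $0$, then $W\subseteq Z_j$ for some $j$.*

(Proof in Appx. D.)

For $A\in\mathcal D^m$, let $\operatorname{Ch}(A)\subseteq K^n$ be the common zero set of the symbols of all $P\ne0$ such that
$$P\sum_iA_i\,\delta\Phi_i=0\quad\text{for every derivation }\delta.$$
This set depends only on $A$ and $\Phi$. Put $A^{(e)}=\sum_iA_i\circ a_e(y_i)$. By (3), the condition on $P$ says that each $PA^{(e)}$ annihilates the elements of $\mathcal O_e$ vanishing at $0$. Parts 1 and 2 of Lemma 4 give

$$\operatorname{Ch}(A)=\bigcup\{W_e: A^{(e)}\text{ does not annihilate }\mathcal O_e\}.\tag{4}$$

Call a subspace *visible* if it is a maximal linear subspace of some $\operatorname{Ch}(A)$. A subspace contained in a finite union of subspaces lies in one of them, so every visible subspace is the view of a gate. The converse holds in a core, even for views contained in other views.

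**Lemma 5.** *In a generic model of a core, the view of every gate is visible.* (Proof in Appx. E.)

**Lemma 6.** *Let $h,h'$ be generic models of cores $\Gamma,\Gamma'$, with the same response and the same set of gate views. There is a $K$-linear bijection $\Theta:V'_K\to V_K$ that preserves $x$ and $y$, carries scopes onto scopes with multiplicities, and satisfies $\nabla h\circ\Theta=\nabla h'$.* (Proof in Appx. F.)

**Identifiable Proof.** We can now state the classification.

**Theorem 1.** *The core of a wiring is unique up to isomorphism. For wirings $\Gamma,\Gamma'$ with $n$ inputs and $m$ outputs, the following are equivalent.*

1. *Some generic model of $\Gamma$ and some generic model of $\Gamma'$ have the same response near $0$.*
2. *$\Gamma$ and $\Gamma'$ have isomorphic cores.*
3. *$\Gamma$ and $\Gamma'$ are connected by substitutions, deletions, their inverses, and isomorphisms.*
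4. *$\Gamma$ and $\Gamma'$ have the same set of generic responses.*

*Proof.* Assume 1, and choose any cores of the two wirings. By Lemma 3, these cores have generic models with a common response. By Lemma 5, both sets of gate views equal the set of visible subspaces of that response. Lemma 6 gives a map $\Theta$ and a matching of the gates.

Consider the linear maps that preserve $x,y$ and send each scope into its match. They form an affine space defined over $k$. The determinant is nonzero at the $K$-point $\Theta$, so it is nonzero at some $k$-point. Matched scopes have equal dimensions, so that point is an isomorphism. This proves 2, and the case $\Gamma'=\Gamma$ proves uniqueness.

Lemma 3 gives $2\Rightarrow3\Rightarrow4$. Finally, $4\Rightarrow1$ because generic models exist. ∎

The same tools describe the hidden signals. Call a gate *contributing* if $a_e(y_i)\ne0$ for some $i$. In a network, this means that a change in its output affects the response to first order.

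**Theorem 2.**

1. *Let $U$ be a closed subspace of a core. If every automorphism of the core preserves $U$, then $h(U)$ and $h'(U)$ are locally functions of each other whenever the generic models $h,h'$ have the same response. Otherwise, every generic $h$ has a generic twin $h'$ for which this fails.*
2. *Let $e$ be a contributing gate of a generic model. Every network with the same response, generic or not, has a gate whose argument gradients span a space containing $W_e$.*

*Proof.* For part 1, suppose all automorphisms preserve $U$. In the affine space used above, the invertible $k$-points are Zariski dense, and they are automorphisms. Hence $\Theta U_K=U_K$. Since $\nabla h\circ\Theta=\nabla h'$, the two views of $U$ agree, and Lemma 1(2) applies.

If an automorphism $g$ moves $U$, take $h'=h\circ g$. Its view of $U$ is $W_{gU}$. This differs from $W_U$ because $U$ and $gU$ are distinct closed subspaces.

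For part 2, apply (2) along the other network. This gives
$$\delta\Phi_i=\sum_{e'}c_{e'}\,(\delta\varphi_{e'})(p_{e'}),$$
where the $c_{e'}$ do not depend on $\delta$. By (3), the left side can be $a_e(y_i)\xi$ for any $\xi\in\mathcal O_e$ vanishing at $0$. Lemma 4(3) finishes the proof. ∎

## 7 Identifiable Proof for Paths and Memory in TGNNs

**The Transparent Model.** Call a quantity in (1) *live* if the computation graph has a directed path from it to $y$. The explanation sought by Vu and Thai is a dynamic Bayesian network. The corresponding graph $\mathcal B$ for (1) has:

- a vertex $(i,t)$ whenever $X_i^t$ is live;
- a *message edge* $(j,t)\to(i,t)$ whenever $j\in N_i^t$ and $s_i^{t,1}$ is live;
- a *memory edge* $(i,t-1)\to(i,t)$ whenever $\mu_i^t=1$ and $X_i^t$ is live.

Each state feeds the next layer at its own node. So the message edges are exactly those that carry information toward $y$ in some layer.

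**Theorem 3.** *Consider generic TGNNs of the form (1), with any neighbor sets, depth and horizon.*

1. *Among those with $F>2d$, the response determines $\mathcal B$. It also determines the state $H_i^{t-1}$ on every memory edge, up to a local change of coordinates.*
2. *Fix any $F$ and $d$. Among those with $\mu_i^t=1$ for all $i$ and all $t\ge2$, the response determines all message edges at times $t>d$.*
3. *If $d$ is at least the total number $n$ of input coordinates, the core is a single gate on the live inputs. All such architectures with the same live inputs have the same generic responses.*

(Proof in Appx. G.)

Genericity involves infinitely many Taylor coefficients. A finite comparison needs only finitely many.

**Theorem 4.** *Fix finitely many architectures that are separated at the given input, and a non-polynomial analytic activation on $\mathbb R$. There are integers $q,w$ and finitely many polynomials in the derivatives of $\Phi$ at $0$ of order at most $q$, with the following property. If each component function is a one-hidden-layer perceptron of width at least $w$, then for Lebesgue-almost all weights, the set of these polynomials that vanish determines the core. For architectures as in Theorem 3(1), it determines $\mathcal B$.* (Proof in Appx. H.)

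Here $w$ is the internal width of the perceptrons, which is separate from the state dimension $d$.

## 8 Discussion and Conclusion

For generic models, small feature perturbations reveal the core of the architecture and no other structural information. We close with some implications and limits.

**Are the failures found by Vu and Thai typical?** This depends on the widths. When states can hold all the information they receive, Theorem 3(3) extends the failure to almost every model. When states compress their inputs enough, Theorem 3(1) shows that Node-perturbation alone recovers both paths and temporal aggregation.

**What about max aggregation and edge removal?** Away from ties, a maximum locally selects one argument, which is a linear operation. For Node-and-Edge-perturbation, run the model on all the modified graphs in parallel, merge identical computations, and list all the outputs. In both cases Theorem 1 applies, and Lemma 2 supplies genericity when the resulting architectures are separated. Edge-perturbation with fixed features is outside our setting.

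**Do shared weights or larger perturbations remove the ambiguity?** In a separated architecture, the gates of a twin can be placed at distinct arguments and patched into shared smooth functions, analytic near those arguments. Also, replacing $h(x)$ with $c\,h(x/c)$ for a large integer $c$ makes two twins agree on any prescribed ball. For a fixed model, however, large perturbations or a known parametric form may reveal more than the core.

**What is not proved?** Our results assume exact responses. They give no noise tolerance and no bound on $q$ or $w$. They also do not certify that a particular trained model is generic. Linear and ReLU components are not generic, and are covered only as competitors in Theorem 2(2).

# Technical Appendix

**Appendix Outline.** Appendices A–F prove Lemmas 1–6 in order. Appendices G and H prove Theorems 3 and 4.

A power series is *fresh* if its coefficients are algebraically independent over $k$ and all coefficients chosen so far. Convergent real fresh series exist, because $\mathbb R$ has infinite transcendence degree over any countable field and coefficients can be scaled by small rationals. In particular, generic models exist.

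## A Proof of Lemma 1

This proof uses only (W1). The coordinates of the vectors $r_e(0)$ are algebraically independent over $k$, and hence so are those of the $r_e$.

(1) By (W1), the $r_e$ are a basis of $V_K$ modulo $\langle x\rangle_K$. Differentiating $f_e(h)=0$ gives $\nabla h(r_e)=0$, and $\nabla h$ is bijective on $\langle x\rangle_K$. So the $r_e$ are a basis of the kernel. They can serve as the indeterminate transversal in the definition of $\overline U$, which gives the formula for the closure.

(2) We have
$$\dim W_U=\dim\big(U_K+\operatorname{span}\{r_e\}\big)-|E|.\tag{5}$$
The same formula with $r_e(0)$ gives the rank of the gradients of $h(U)$ at $0$. The two values agree by algebraic independence. Choose $t_1,\dots,t_r$ attaining this rank at $0$, and complete them to coordinates. Then $\nabla g\in W_U$ says that $g$ does not depend on the other coordinates.

(3) Let $u=\sum_b\lambda_br_b\in U_K$ and $\ell\in S_e$. By algebraic independence, some $k$-derivation $\theta$ of the field $K$ satisfies $\theta r_e=\ell$ and $\theta r_b=0$ for $b\ne e$. Then
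$$\theta u=\sum_b(\theta\lambda_b)r_b+\lambda_e\ell\in U_K.$$
Applying $\nabla h$ gives $\lambda_e\nabla h(\ell)\in W_U$. So $\lambda_e\ne0$ implies $\ell\in\overline U$. ∎

For a closed subspace $U$, parts 1 and 3 give
$$\dim U=\dim W_U+\#\{e:S_e\subseteq U\}.\tag{6}$$

## B Proof of Lemma 2

The outputs $z_e$ verify (W1). By (6), the dimension of $\overline0$ equals the number of scopes it contains. Any $j\ge1$ scopes span at least $j+1$ dimensions, given by their gate outputs and an argument of the earliest gate. Hence $\overline0=0$.

Given a generic network, put $f_e=u_e\cdot(z_e-\varphi_e)$, where $u_e$ is fresh and $u_e(0)\neq0$. Every series $g$ in $(p_e,z_e)$ without constant term can be written as
$$g=g_1\cdot(z_e-\varphi_e)+u_e\,g_0(p_e),\qquad g_0(0)=0.$$
Choosing $\delta u_e=g_1$ and $\delta\varphi_e=-g_0$ gives $\delta f_e=g$. This can be done for all gates at once, so the coefficients of the $f_e$ are algebraically independent.

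Conversely, solve generic equations $f_e=0$ for $z_e=\varphi_e(p_e)$. Then $\delta\varphi_e=-(\delta f_e/\partial_{z_e}f_e)(p_e,\varphi_e)$ can be prescribed freely, so the network is generic.

For the last claim, fix a nonzero polynomial $\Delta$ over $k$ in the gate derivatives of orders $1,\dots,q$. Fix a separating assignment of gate outputs, and values of the derivatives with $\Delta\ne0$. Condition on all random coefficients of degree above $N$, where $N$ is large enough for Hermite interpolation of order $q$ at $|E|$ points.

The remaining coefficients can be chosen so that each gate has its assigned value and derivatives at its assigned argument. The forward computation then visits exactly those arguments. Thus $\Delta$ is a nonzero analytic function of these coefficients, and it vanishes with probability zero. There are only countably many $\Delta$. ∎

## C Proof of Lemma 3

**Substitution.** A basis of $P$ together with the series $(f_b)_{b\in B}$ is a local coordinate system on the dual of $Q$. So each series on $Q$ is congruent, modulo the ideal $(f_b)_{b\in B}$, to a unique series on $P$. Consider
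$$\tilde f_e=f_e+\sum_{b\in B}u_bf_b,\qquad
\delta\tilde f_e=\delta f_e+\sum_b(\delta u_b)f_b+\sum_bu_b\,\delta f_b,$$
with $f_e$ on $P$ and $\tilde f_e$ on $Q$.

Given $f_e$, take the $u_b$ fresh. Whatever the variations of the other equations are, suitable $\delta f_e$ and $\delta u_b$ give any desired $\delta\tilde f_e$. Given $\tilde f_e$, the first identity defines $f_e$. The second, read modulo the $f_b$, shows that a suitable $\delta\tilde f_e$ gives any desired $\delta f_e$.

In both directions the new equations are generic and generate the same ideal. Hence (W1), the map $h$ and (W2) are preserved. The view is unchanged because $Q_K=P_K+\operatorname{span}\{r_b:b\in B\}$.

**Deletion.** The remaining scopes have a transversal independent modulo $\langle x\rangle$, of size $|E|-|B|=\dim Y-n$. So (W1) holds, and $h|_Y$ is an injective generic model. Conversely, any generic model on $Y$ extends by choosing fresh equations for $B$.

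**Passing to a core.** By Lemma 1, $(\overline{S_e})_K$ is spanned by $S_e$ and the $r_b$ with $S_b\subseteq\overline{S_e}$. Choose among these $r_b$ a basis modulo $(S_e)_K$. It does not contain $r_e$, so closing $S_e$ is a substitution.

Removing $B$ consists of the substitutions $S_e\mapsto S_e\cap Y$ for the gates above $B$, followed by a deletion. Views do not change, so the scopes stay closed.

**The algorithm.** Matroid intersection (Edmonds 1979) finds a largest partial transversal independent modulo a given subspace in polynomially many operations. Indeed, by multilinearity its vectors may be taken from fixed bases. This computes (5). It also computes $\overline U$, which by Lemma 1 is the sum of $U$ and the scopes $S_e$ with $\dim W_{U+S_e}=\dim W_U$.

It remains to find a removable set when one exists. Let $B$ be removable, let $A$ be the set of gates above it, and let $b\in B$ have a maximal scope. Since $S_b\not\subseteq Y(B)$, every gate whose scope contains $S_b$ lies in $A\cup B$. So $A$ consists of all gates with $S_e\supsetneq S_b$ and some gates with $S_e=S_b$. Gates with equal scopes are interchangeable, which leaves at most $|E|^2$ candidates for $A$.

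For each candidate, start with the set $B'$ of gates outside $A$ whose scopes lie in every scope of $A$. Let $Y'$ be spanned by $x$, $y$ and the scopes outside $A\cup B'$. If $B'$ is nonempty and has a transversal independent modulo $Y'$, it is removable. If it has no such transversal, discard from $B'$ a minimal subfamily $C$ without one, update $Y'$, and repeat.

For the correct candidate, $B\subseteq B'$ holds throughout. To see this, suppose $C$ met $B$. Then $C\setminus B$ has a transversal independent modulo $Y'$, and this transversal lies in $Y(B)$. Also $C\cap B$ has a transversal independent modulo $Y(B)\supseteq Y'$. Their union contradicts the choice of $C$. So the search succeeds, and at most $|E|$ removals are needed. ∎

## D Proof of Lemma 4

(1) For $s=0$ take $P=1$. Otherwise choose vector fields $D_j\in\sum_iK\partial_i$ whose symbols vanish on $Z_j$ but not at $\omega$. Then $D_j$ annihilates $\mathcal O(Z_j)$. Put
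$$\Pi=D_1\cdots D_s,\qquad M=\bigoplus_j\mathcal D/\mathcal DD_j .$$
Let $M_q$ consist of the classes of tuples of order at most $q$. The associated graded module is finitely generated over the polynomial ring of symbols, and $\sigma(\Pi)$ annihilates it. Hence $\Pi M_q\subseteq M_{q+s-1}$.

Let $v=(A_1,\dots,A_s)\in M_a$. Filter $\mathcal Dv$ by its intersections with the $M_q$. Its graded module is a submodule of that of $M$, so it is finitely generated by Hilbert's basis theorem. Lift homogeneous generators to elements $Q_iv$, and let $c$ bound the orders of the $Q_i$. By induction on $q$, every element of $\mathcal Dv\cap M_q$ equals $Qv$ for some $Q$ of order at most $q+c$.

For $u>a+c$, it follows that $\Pi^uv=Qv$ with
$$\operatorname{ord}Q\le a+u(s-1)+c<us.$$
Then $P=\Pi^u-Q$ has symbol $\sigma(\Pi)^u$, and $PA_j\in\mathcal DD_j$ for every $j$.

(2) Use coordinates $t_1,\dots,t_n$ with $\mathcal O(W)=\mathbb C[[t_1,\dots,t_r]]$, where $r\ge1$. Let $I=\sum_{j>r}\mathcal D\partial_{t_j}$. Modulo $I$, each operator has a unique representative involving only $\partial_{t_1},\dots,\partial_{t_r}$. If this representative is nonzero, so is its composition with multiplication by $t_1$, and that composition does not annihilate all polynomials in $t_1,\dots,t_r$. So an operator annihilating $t_1\mathcal O(W)$ lies in $I$.

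Let $A_0\ne0$ represent $A$. Then $PA_0\in I$, so $\sigma(P)\sigma(A_0)$ vanishes on $W$. Since $\sigma(A_0)$ is a nonzero polynomial on $W$, the claim follows.

(3) Otherwise choose $\omega\in W\setminus\bigcup_jZ_j$. Part 1 with $A_j=c_j$ gives an operator $P$ that contradicts part 2 with $A=\lambda$. ∎

## E Proof of Lemma 5

Call a gate visible if its view is visible, and let $R$ be the set of the other gates. We assume $R\neq\emptyset$ and construct a removable set.

**Step 1: if $\delta\Phi=0$ and $e$ is visible, then $\delta h(S_e)\subseteq\mathcal O_e$.**

Let $k_\Phi$ be the field generated over $k$ by the coefficients of $\Phi$. An automorphism $\gamma$ of $\mathbb C$ fixing $k_\Phi$ acts coefficientwise on $K$ and $\mathcal D$, and by conjugation on derivations. From the definition, $\gamma\operatorname{Ch}(A)=\operatorname{Ch}(\gamma A)$. So $\gamma$ permutes the finite set of visible subspaces.

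By Lemma 1(2), $W_e$ is the row space of a matrix $C$ over $\mathbb C[[x]]$ that equals the identity in some $\dim W_e$ columns. For these columns, $C$ is determined by its row space. Hence $C$ has finitely many conjugates $\gamma C$. A transcendental number over $k_\Phi$ has infinitely many conjugates, so all coefficients of $C$ are algebraic over $k_\Phi$. Therefore $\delta C=0$.

For $\ell\in S_e$, write $\nabla h(\ell)=\beta C$, where $\beta$ is a row of power series. Then $\nabla\delta h(\ell)=(\delta\beta)C\in W_e$.

**Step 2: every $(\xi_b)_{b\in R}\in\prod_{b\in R}\mathcal O_b$ extends to a tuple $\xi$ such that $\eta_\xi(y)=0$ and $\eta_\xi(S_e)\subseteq\mathcal O_e$ for all visible $e$.**

Let $J\subseteq K$ be the field generated over $k$ by the series $(\partial^\alpha f_e)(h)$ with $|\alpha|\ge1$. Their constant terms are algebraically independent. Hence $J\subseteq\mathbb C[[x]]$, and evaluation at $0$ embeds $J$ into $\mathbb C$. By Cramer's rule, $J$ contains $\partial_ih(\ell)$ and $a_e(\ell)$ for all $\ell\in V$. It is therefore closed under each $\partial_i$.

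Write each $\xi_e$ in the coordinates $t$ that Lemma 1(2) gives for $S_e$. The chain rule gives finite expansions
$$\partial^\alpha\eta_\xi(y_i)=\sum_{e,\beta}c^{\alpha,i}_{e,\beta}\,\partial_t^\beta\xi_e,\qquad c^{\alpha,i}_{e,\beta}\in J.$$
Regard the coefficients as a matrix with rows $(\alpha,i)$ and columns $(e,\beta)$.

A finite $K$-linear combination of rows corresponds to some $A\in\mathcal D^m$. It vanishes in the columns of $e$ exactly when $A^{(e)}$ annihilates $\mathcal O_e$. If the combination is nonzero, then by (4) a maximal view among the gates it involves is visible. So every finite set of rows has the same rank on the visible columns as on all columns. This remains true after evaluation at $0$, which is a field embedding.

The condition $\eta_\xi(y)=0$ is the linear system
$$\sum_{e,\beta}c^{\alpha,i}_{e,\beta}(0)\,\partial_t^\beta\xi_e(0)=0\qquad\text{for all }\alpha,i.$$
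Move the terms with $e\in R$ to the right. By the rank equality, any finite combination of equations with zero left side has zero right side. The right sides thus define a linear functional on the span of the left sides. Extending this functional gives a formal solution $\xi$.

Put $\eta=\eta_\xi$, and let $\eta_0$ be the $K$-linear extension of $\ell\mapsto\eta(\ell)(0)$. Then $\eta-\eta_0$ vanishes on $x$ and $y$. Its value on each $r_e$ lies in $\mathcal O_e$ and vanishes at $0$. By (3), $\eta-\eta_0=\delta h$ for a derivation with $\delta\Phi=0$. Since $\mathcal O_e$ contains the constants, Step 1 gives the remaining assertion.

**Step 3: the removable set.**

For $b\in R$, let $\tau(b)$ be the set of visible gates whose scopes contain $S_b$. Choose an inclusion-minimal set $\tau$ among these, and put
$$B=\{b\in R:\tau(b)=\tau\},\qquad Y=\langle x,y\rangle+\sum_{e\text{ visible},\ e\notin\tau}S_e.$$
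The gates of $\tau$ are above $B$. If $b\in R\setminus B$, minimality gives $\tau(b)\not\subseteq\tau$, so $S_b\subseteq Y$. Hence $Y(B)\subseteq Y$. It suffices to show that $(r_b)_{b\in B}$ is independent modulo $Y_K$.

Suppose instead that
$$\sum_{b\in B}\lambda_br_b=v+\sum_jc_j\ell_j,$$
where $\lambda_{b_0}\ne0$, $v\in\langle x,y\rangle_K$, and each $\ell_j$ lies in the scope of a visible gate $e_j\notin\tau$. Take any $\xi_{b_0}\in\mathcal O_{b_0}$, set $\xi_b=0$ for the other $b\in R$, and extend by Step 2. Applying $\eta_\xi$ gives
$$\lambda_{b_0}\xi_{b_0}\in\sum_jc_j\mathcal O_{e_j}.$$
By Lemma 4(3), $W_{b_0}\subseteq W_{e_j}$ for some $j$. Scopes are closed, so $S_{b_0}\subseteq S_{e_j}$. This says $e_j\in\tau$, which is false.

Thus $B$ is removable, contrary to the definition of a core. ∎

## F Proof of Lemma 6

The maps $h,h'$ are injective and agree on $x,y$. We may therefore identify the two spaces $\langle x,y\rangle$. For each common gate view $W$, let $S_W$ and $S'_W$ be the closed scopes with that view. By (W1), $V'=\langle x,y\rangle+\sum_WS'_W$.

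**Step 1: maps on single scopes.** Choose $u_1,\dots,u_r\in S_W$ such that the $t_j=h(u_j)$ are as in Lemma 1(2). For $\ell\in S'_W$, write $h'(\ell)=g_\ell(t)$ and define
$$\Theta_W\ell=\sum_j(\partial_jg_\ell)(t)\,u_j\in(S_W)_K.$$
This is $k$-linear in $\ell$. The chain rule and (2) give
$$\nabla h(\Theta_W\ell)=\nabla h'(\ell),\qquad \delta h(\Theta_W\ell)-\delta h'(\ell)\in\mathcal O(W).\tag{7}$$

**Step 2: gluing.** Let $\mathcal R$ be the $k$-space of relations $\rho=((\ell_W),v)$, where $\ell_W\in S'_W$, $v\in\langle x,y\rangle$ and $\sum_W\ell_W+v=0$. By the first identity in (7) and Lemma 1(1),
$$\sum_W\Theta_W\ell_W+v=\sum_e\lambda_e(\rho)\,r_e\tag{8}$$
for $k$-linear maps $\lambda_e:\mathcal R\to K$.

Fix $e$. Apply to (8) a variation $\delta h=\eta_\xi$ in which only $\xi_e$ is nonzero. The second identity in (7) gives
$$\lambda_e(\rho)\,\xi_e\in\sum_{W:\ \ell_W\ne0}\mathcal O(W).$$
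By Lemma 4(3), $\lambda_e(\rho)=0$ whenever $\ell_W=0$ for all $W\supseteq W_e$. So $\lambda_e$ factors through the projection of $\mathcal R$ into $\bigoplus_{W\supseteq W_e}S'_W$. Extend it to that sum, obtaining $k$-linear maps $\nu_{e,W}:S'_W\to K$ with
$$\lambda_e(\rho)=\sum_{W\supseteq W_e}\nu_{e,W}(\ell_W).$$

Replace $\Theta_W\ell$ with $\Theta_W\ell-\sum_{e:\,W_e\subseteq W}\nu_{e,W}(\ell)\,r_e$. This still lies in $(S_W)_K$, because $S_W$ is closed. It still satisfies the first identity in (7). The left side of (8) now vanishes for every relation.

The corrected maps and the identity on $\langle x,y\rangle$ therefore define a map $\Theta:V'_K\to V_K$. It satisfies $\nabla h\circ\Theta=\nabla h'$ and sends each $(S'_W)_K$ into $(S_W)_K$.

**Step 3: invertibility.** Construct $\Theta'$ in the other direction, and put $N=1-\Theta\Theta'$. Since $\nabla h\circ N=0$, there are linear forms $\kappa_b$ with
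$$Nv=\sum_b\kappa_b(v)\,r_b .$$
Each $\kappa_b$ vanishes on $x$ and $y$. Since $N$ preserves each $(S_e)_K$, Lemma 1(3) shows that $\kappa_b$ vanishes on $S_e$ unless $S_e\supseteq S_b$. Thus $\kappa_b$ vanishes on $Y(\{b\})$.

The set $\{b\}$ is not removable, so $S_b\subseteq Y(\{b\})$. Consequently, $\kappa_b(r_e)\ne0$ implies the strict inclusion $S_b\subsetneq S_e$. So $N$ is nilpotent and $\Theta\Theta'$ is invertible. By symmetry, $\Theta'\Theta$ is invertible too. Hence $\Theta$ is a bijection, and it maps $(S'_W)_K$ onto $(S_W)_K$.

Finally, by (6), the number of gates whose view lies in $W$ is $\dim S_W-\dim W$ in both cores. Induction on $\dim W$ shows that each view has the same multiplicity in both. ∎

## G Proof of Theorem 3

The derivative of $y$ with respect to a gate output is a sum, over paths to $y$, of products of first derivatives of gates. These derivatives are algebraically independent, and the coefficients of the sum are positive. So a gate is contributing exactly when it is live. By (4), the response determines $\operatorname{Ch}(1)$, the union of the views of the live gates.

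Write $\nabla X_i^t$ for the span of the gradients of the coordinates of $X_i^t$, and similarly for other vectors. At $(i,t)$, the first-layer message and update gates have the views
$$M_i^t=\nabla X_i^t+\mu_i^t\nabla H_i^{t-1},\qquad U_i^t=M_i^t+\nabla a_i^{t,1}.$$
Their dimensions are at most $F+d$ and $F+2d$. All other gate views have dimension at most $2d$.

**Part 1.** We have $2d<F$ and $F+2d<2F$. So the only gate views containing $\nabla X_i^t$ are $M_i^t\subseteq U_i^t$. Thus $X_i^t$ is live exactly when some maximal subspace of $\operatorname{Ch}(1)$ contains $\nabla X_i^t$. That subspace $Z$ is then unique. It equals $U_i^t$ if $s_i^{t,1}$ is live, and $M_i^t$ otherwise.

For $j\in N_i^t$, the Jacobian $\partial a_i^{t,1}/\partial X_j^t$ has algebraically independent entries, and hence rank $d$. For other $j\ne i$ it is zero. So for $j\neq i$, the message edge $(j,t)\to(i,t)$ is present exactly when some vector of $Z$ has a nonzero $X_j^t$-component.

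The same rank statement shows that the vectors of $Z$ with no components at time $t$ form exactly $\mu_i^t\nabla H_i^{t-1}$. By (W2), this space is nonzero exactly when $\mu_i^t=1$. In that case it determines $H_i^{t-1}$ up to a change of coordinates, by Lemma 1(2).

**Part 2.** Let $t>d$. The gradients of all coordinates of all the $H_i^{t-1}$ are linearly independent. Indeed, the relevant minors are polynomials in the first derivatives of the gates. One of them is nonzero when each node ignores messages and stores the last $d$ values of its first feature.

These gradients are also independent of those of the time-$t$ features. For $j\in N_i^t$, the matrix $\partial a_i^{t,1}/\partial H_j^{t-1}$ is invertible by genericity. Hence $\dim U_i^t=F+2d$ whenever $N_i^t\ne\emptyset$.

Only first-layer updates can have views of this dimension. So every subspace of $\operatorname{Ch}(1)$ of dimension $F+2d$ is some $U_i^t$ with $s_i^{t,1}$ live. Its time $t$ is the last time at which it has nonzero components.

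If $t>d$, its node $i$ is the only node with $\nabla X_i^t\subseteq U_i^t$. To see this, expand a vector of $U_i^t$ in the independent gradients above. If it involves $X_j^t$ for some $j\ne i$, it involves $a_i^{t,1}$, and therefore also $H_j^{t-1}$.

Finally, $N_i^t$ is the set of other nodes at which $U_i^t$ has nonzero time-$t$ components.

**Part 3.** We claim that the gradients of each aggregate and each state span the gradients of all its ancestor inputs. Each update Jacobian is obtained by applying a matrix with $d$ rows to the stacked Jacobians of its arguments. For an aggregate, the same holds with the states of the senders. The entries of this matrix are algebraically independent of the earlier derivatives, and the stack has rank at most $n\le d$. So the row space is preserved, and the claim follows by induction.

Delete the gates that are not live and close the scopes. By the claim, the readout scope now contains every other scope. The other gates form a set $B$ with $Y(B)=\langle x,y\rangle$, and their outputs show that $B$ is removable. Removing it leaves one gate, whose scope is spanned by $y$ and the live inputs. Theorem 1 gives the last assertion. ∎

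## H Proof of Theorem 4

For an architecture $\Gamma$, each Taylor coefficient of the response is a polynomial over $k$ in the Taylor coefficients of the gates. Let $I_\Gamma$ be the ideal of $k$-polynomial relations among these polynomials. It is also the ideal of relations among the coefficients of any generic response.

Suppose $I_\Gamma=I_{\Gamma'}$, and take generic responses $\Phi$ and $\Phi'$. Matching their coefficients defines an isomorphism between two countable subfields of $\mathbb C$. It extends to an automorphism of $\mathbb C$ over $k$. Applying this automorphism to a model with response $\Phi$ gives a generic model of $\Gamma$, in formal complex series, with response $\Phi'$. The proof of $1\Rightarrow2$ in Theorem 1 uses neither convergence nor real coefficients. So the cores are isomorphic. Conversely, isomorphic cores give equal ideals by Theorem 1.

For each pair of listed architectures with different cores, choose a polynomial lying in exactly one of the two ideals. Let $q$ bound the orders of the derivatives that occur. For each $\Gamma$, let $\Delta_\Gamma$ be the product of the chosen polynomials outside $I_\Gamma$, expressed in the gate derivatives. It is a nonzero polynomial. Whenever $\Delta_\Gamma\ne0$, the chosen polynomials that vanish are exactly those in $I_\Gamma$, and this set determines the core.

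As in Appx. B, interpolation gives polynomial component functions with $\Delta_\Gamma\ne0$. One-hidden-layer perceptrons with a non-polynomial $C^q$ activation approximate any $C^q$ function, together with its derivatives up to order $q$, uniformly on compact sets (Pinkus 1999, Theorem 4.1). By continuity, $\Delta_\Gamma\neq0$ for some perceptrons of finite width. Padding with zero units gives the same for all larger widths.

At each such width, $\Delta_\Gamma$ is a nonzero analytic function of the weights, so its zero set has measure zero. Take $w$ to be the largest width needed for the list. Finally, among the architectures of Theorem 3(1), isomorphic cores imply a common generic response, and hence the same graph $\mathcal B$. ∎
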